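# One Bit per Subsystem Suffices for Sequential Detection of Interacting Faults in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a system with interacting faults, each subsystem must detect its own failure from private data and from shared data that change as soon as any of their owners fails. Rajagopal, Nguyen, Ergen and Varaiya proposed a one-bit procedure for two subsystems and left general graphs open. We give a procedure for arbitrary graphs and hypergraphs in which each subsystem sends at most one bit in its lifetime, heard within distance two. Every subsystem has false alarm probability at most $\alpha$, whatever the failure times of the others. Put $A=|\log\alpha|$ and let the mean lifetimes be at most $e^h$. The expected delay exceeds the centralized optimum by $O(\sqrt{A\log A}+h)$, uniformly over networks of bounded degree. No symmetry and no inequality between private and shared information is needed. We show that the order $\sqrt{A\log A}$ cannot be improved with one message per subsystem, even of unlimited length, and that distance two cannot be reduced to one. The procedure works by counting the silence of a neighbor as evidence.

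## I. INTRODUCTION

Components of a distributed system are often diagnosed by comparing their measurements. A comparison reveals that something has failed, but not which component. This paper asks how much the components must communicate in order to use such ambiguous data as well as a central observer could.

**Single faults.** Suppose one sequence changes density at a random time whose prior has tail exponent $d$. Thresholding the posterior probability of a change [3] gives false alarm probability at most $\alpha$. The delay is asymptotically $A/(q_1+d)$, where $A=|\log\alpha|$ and $q_1$ is the post-change Kullback–Leibler number, and no rule is asymptotically faster [4].

**Interacting faults.** In the model of Rajagopal, Nguyen, Ergen and Varaiya [1], two subsystems fail at times $\lambda_1,\lambda_2$. Their private sequences $X,Y$ change at these times, and a shared sequence $Z$ changes at $\lambda_1\wedge\lambda_2$. The lower bound given in [1] for the $m$-th delay moment of subsystem 1 is, to first order,

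$$
\mathbb P(\lambda_1\le\lambda_2)\Big[\frac{A}{q_1(X)+q_1(Z)+d_1}\Big]^m+\mathbb P(\lambda_1>\lambda_2)\Big[\frac{A}{q_1(X)+d_1}\Big]^m. \tag{1}
$$

In their procedure STIE, a subsystem announces its alarm with one bit, and the other then discards $Z$. Their main conclusion is that STIE attains (1) in symmetric problems, with false alarm probability $O(\alpha)$ under conditions on the information numbers.

### A. Our contributions

We first show that this conclusion needs repair. For fixed geometric priors, one of the two false alarm probabilities of STIE is at least $\alpha^{\gamma+o(1)}$ with $\gamma<1$ (Proposition 1). Giving up communication is no remedy, because shared data then bring no first-order gain (Theorem 1).

We then introduce a one-bit procedure for general networks, the *stopping time with early warning* (STEW), and prove the following.

- Its false alarm probability is at most $\alpha$, even conditionally on all other failure times (Theorem 2).
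- The optimal centralized delay is described by an explicit function of the failure times (Theorem 3). This covers faults that occur while another fault is being detected.
- STEW attains the centralized optimum for every subsystem and every delay moment, with an explicit error (Theorem 4, the main result).
- The order $\sqrt{A\log A}$ of this error and the range of the messages are both best possible (Theorem 5).

The priors may depend on $\alpha$. This is essential. With fixed priors and $\alpha\to0$, all neighbors fail long before any alarm, so the shared data soon become useless. When lifetimes are long compared with delays, the gain can be a factor equal to the degree plus one (Section V).

### B. Related work

The closest later work is by Amini and Nguyen [2]. For general graphs, fixed geometric priors and bounded log-likelihood ratios, they prove that the centralized posterior rule is first-order optimal. They compute it by passing real-valued messages at every time step. In their regime shared data give no first-order gain for a single fault, which agrees with our formula.

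For a single change common to all sensors, Mei [7] obtains first-order optimality from repeated binary reports. Fellouris and Moustakides [8] obtain bounded excess delay from recurrent level-triggered messages. The one-shot schemes of [9] detect the earliest change among separate streams. None of these problems requires attributing a change in shared data to one of several causes.

Several of our ingredients are known. That the nearest competing hypothesis governs the delay is familiar from change isolation [6], and our centralized lower bound uses the change of measure of [4], [5]. Informative silence appears in censoring sensor networks [10] and in distributed monitoring, where a site stays silent while its data follow a prediction [11]. We use the model of [1] but none of its theorems.

### C. Paper organization

Section II gives the model. Section III treats localized rules and STIE. Section IV defines STEW and states the main results. Sections V and VI contain examples and discussion. Proofs are in Section VII and the Appendix.

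## II. PROBLEM STATEMENT AND NOTATION

Let $V$ be a finite set of subsystems. The *streams* form a family of nonempty subsets $e\subseteq V$ that includes every singleton. Stream $e$ is a sequence $X_n(e)$, $n\ge1$, observed by the members of $e$. We write $i$ for the private stream $\{i\}$.

The failure times $\lambda_j\in\{1,2,\dots\}$ are independent, with positive mass functions $\pi_j$. Put

$$
G_j(n)=-\log\mathbb P(\lambda_j>n),\qquad \lambda_e=\min_{j\in e}\lambda_j .
$$

Given $\lambda=(\lambda_j)$, all observations are independent. The density of $X_n(e)$ is $f_0^e$ for $n<\lambda_e$ and $f_1^e$ for $n\ge\lambda_e$. This conditional law is denoted by $\mathbb P_\lambda$, with infinite entries allowed. Define

$$
r_t(e)=\log\frac{f_1^e}{f_0^e}(X_t(e)),\qquad R_n^k(e)=\sum_{t=k}^n r_t(e),
$$

and let $q_1(e)=D(f_1^e\|f_0^e)$ and $q_0(e)=D(f_0^e\|f_1^e)$. A *centered sum* is a variable $R_n^k(e)-\mathbb E_\lambda R_n^k(e)$.

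Two distinct subsystems are *neighbors* if they share a stream, and distances refer to this relation. Let $\partial i$ be the set of neighbors of $i$. The streams seen by a neighbor of $i$ but not by $i$ form the set

$$
\mathcal O_i=\{e:\ i\notin e,\ e\cap\partial i\ne\emptyset\}.
$$

**Assumption 1** (Network). *Each subsystem belongs to at most $\Delta$ streams, and each stream has at most $\Delta$ members. There are $q,\theta>0$ such that, for all $e$, we have $q_0(e),q_1(e)\ge q$ and $\mathbb E\exp(\theta|r_t(e)|)\le2$ under both densities.*

Any finite network with distinct pre- and post-change laws and exponentially tailed log-likelihood ratios satisfies this for some $\Delta,q,\theta$. Jensen's inequality gives $q_0(e),q_1(e)\le1/\theta$.

**Assumption 2** (Priors). *There is $h\in[0,A]$ such that, for all $j$, we have $\mathbb E\lambda_j\le e^h$, and $\pi_j(k)\ge e^{-h}\pi_j(l)$ whenever $k\le l$.*

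The second condition holds for every nonincreasing mass function. For geometric priors with parameters $\rho_j\ge\alpha$, one can take $h=\max_j\log(1/\rho_j)$. In that case $G_j(n)=d_jn$ with $d_j=-\log(1-\rho_j)$.

Unless stated otherwise, positive constants $c,C$ depend only on $\Delta,q,\theta$, and $C_m$ also depends on $m$. They do not depend on $|V|$ or on the priors. We take $\alpha$ smaller than a constant of the same kind.

**Definition 1** (Procedures). *A centralized rule is a stopping time for all the streams. A localized rule for $i$ uses only the streams containing $i$. In a one-message procedure of range $R$, each subsystem sends at most one message, of arbitrary content. It reaches all subsystems within distance $R$ in the same time step, before alarms are decided. A subsystem acts on its own streams and on the contents, senders and times of the messages it has received. All rules may use a common independent random seed.*

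### A. Performance metrics

**Definition 2** (False alarm and delay). *Let $\mathcal C_i(\alpha)$ be the class of centralized rules $\tau$ with $\mathbb P(\tau<\lambda_i)\le\alpha$. For $m\ge1$, put*

$$
D_{i,m}(\tau)=\mathbb E[(\tau-\lambda_i)^m\mid\tau\ge\lambda_i],\qquad D^*_{i,m}=\inf_{\tau\in\mathcal C_i(\alpha)}D_{i,m}(\tau).
$$

The alarm times of any distributed procedure are centralized rules, so $D^*_{i,m}$ is a benchmark for every form of communication.

## III. LIMITS OF LOCALIZED RULES AND OF STIE

The private stream and the prior together supply $A$ units of information at time

$$
\tilde T_i=\min\{n\ge\lambda_i:\ (n-\lambda_i+1)q_1(i)+G_i(n)\ge A\}.
$$

Theorem 1 of [1] states that one particular localized rule gains nothing from shared data. In fact no localized rule does.

**Theorem 1** (No exchange). *Under Assumptions 1 and 2, every localized $\tau\in\mathcal C_i(\alpha)$ satisfies*

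$$
D_{i,m}(\tau)\ge\mathbb E(\tilde T_i-\lambda_i)^m-C_mA^{m-1}(\sqrt A+h).
$$

We next recall STIE. Let $\nu_1$ be the first $n$ with

$$
e^{G_1(n)}\sum_{k\le n}\pi_1(k)e^{R_n^k(X)+R_n^k(Z)}\ge\frac{1-\alpha}{\alpha}, \tag{2}
$$

and define $\nu_2$ symmetrically. Subsystem 1 raises its alarm at $\nu_1$ if $\nu_1\le\nu_2$, and otherwise reverts to its private data. Subsystem 2 acts symmetrically.

**Proposition 1** (False alarm of STIE). *Fix the densities and two geometric priors. As $\alpha\to0$, the larger of the two false alarm probabilities of STIE is at least $\alpha^{\gamma+o(1)}$, where*

$$
\gamma=\max\Big\{\frac{q_1(X)+d_1}{q_1(X)+q_1(Z)+d_1},\ \frac{q_1(Y)+d_2}{q_1(Y)+q_1(Z)+d_2}\Big\}<1 .
$$

Thus the $O(\alpha)$ guarantee drawn from Theorems 2 and 3 of [1] cannot hold for both subsystems.

## IV. STEW: A STOPPING TIME WITH EARLY WARNING

Before declaring its own failure, subsystem $i$ must exclude every explanation of the data by failures of its neighbors. Over a period $[k,n]$, such an explanation is a *chain* $S_k\subseteq\dots\subseteq S_n\subseteq\partial i$, where $S_t$ lists the neighbors said to have failed by time $t$.

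A chain can be refuted in two ways. A stream of $i$ that misses $S_t$ may look changed, or a stream of $\mathcal O_i$ that meets $S_t$ may look unchanged. If these two kinds of evidence have weights $a_t(e)$ and $b_t(e)$, the evidence against the best explanation is

$$
\Phi_i(k,n;a,b)=\min_{\text{chains}}\ \sum_{t=k}^n\Big[\sum_{e\ni i,\ e\cap S_t=\emptyset}a_t(e)+\sum_{e\in\mathcal O_i,\ e\cap S_t\ne\emptyset}b_t(e)\Big]. \tag{3}
$$

Subsystem $i$ cannot see evidence of the second kind. STEW arranges that, while the members of such a stream stay silent, its evidence is guaranteed to accumulate at nearly the expected rate.

Let $K\ge1$ be a sufficiently large constant, and set

$$
L=\lceil 8A/q\rceil,\quad w=K(\sqrt{A\log A}+h),\quad g=\lceil2w/q\rceil,\quad w'=w+2g/\theta .
$$

**Warnings.** Subsystem $j$ sends a single one-bit warning, of range two, at time $\sigma_j$. Write $\sigma_e=\min_{j\in e}\sigma_j$. The time $\sigma_j$ is the first $n$ at which one of the following holds.

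- **(W1)** $\max_{k\le n}R_n^k(j)\ge w$.
- **(W2)** There are a stream $e\ni j$ with $\sigma_e\ge n$, a subsystem $l$ within distance two of $j$, and a time $k$ with $\sigma_l<k\le n\le\sigma_l+L$, such that
$$R_n^k(e)+(n-k+1)q_0(e)>w' .$$

These conditions refer only to warnings sent before $n$, so the definition is not circular. Rule (W1) reports a suspected failure at a low threshold. Rule (W2) makes silence informative: for $L$ steps after hearing a warning, $j$ speaks up if a stream whose members are all silent stops looking unchanged. A warning is not an alarm.

**Alarms.** For $n>\sigma_i$, subsystem $i$ computes

$$
W_i(n)=\Phi_i\big(\sigma_i+1,n;\ r_t(e),\ q_0(e)\mathbb I(t<\sigma_e)\big).
$$

This needs only its own streams and the warnings it hears. It can be updated by dynamic programming over the subsets of $\partial i$. Define

$$
\beta_i(n)=A-G_i(n)+\log\big(2n(n+1)\big)+(|\mathcal O_i|+1)\log(L+2).
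$$

Let $\tilde\nu_i$ be the first $n$ at which the private posterior odds $e^{G_i(n)}\sum_{k\le n}\pi_i(k)e^{R_n^k(i)}$ reach $2/\alpha$. With $\min\emptyset=\infty$, the alarm time of STEW is

$$
\bar\nu_i=\tilde\nu_i\wedge\min\{n\in(\sigma_i,\sigma_i+L]:\ W_i(n)\ge\beta_i(n)+|\mathcal O_i|w'\}. \tag{4}
$$

### A. Performance analysis: false alarm

**Theorem 2** (False alarm of STEW). *For every $i$ and all values of the other failure times,*

$$
\mathbb P(\bar\nu_i<\lambda_i\mid\lambda_j,\ j\ne i)\le\alpha .
$$

There is no error coupling term, and Assumption 2 is not used.

### B. Performance analysis: detection delay

Inserting the true information numbers and failure times in (3) gives

$$
I_i(n)=\Phi_i\big(\lambda_i,n;\ q_1(e),\ q_0(e)\mathbb I(t<\lambda_e)\big),\qquad
T_i=\min\{n\ge\lambda_i:\ I_i(n)+G_i(n)\ge A\}. \tag{5}
$$

The time $T_i$ is a deterministic function of the failure times within distance two of $i$.

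**Theorem 3** (Centralized optimum). *Under Assumptions 1 and 2,*

$$
\big|D^*_{i,m}-\mathbb E(T_i-\lambda_i)^m\big|\le C_mA^{m-1}(\sqrt A+h).
$$

**Theorem 4** (Performance of STEW). *Under Assumptions 1 and 2, for every subsystem $i$ and every $m\ge1$,*

$$
0\le D_{i,m}(\bar\nu_i)-D^*_{i,m}\le C_mA^{m-1}\big(\sqrt{A\log A}+h\big).
$$

*Moreover, $\bar\nu_i\le T_i+C(\sqrt{A\log A}+h)$ with probability at least $1-CA^{-2}$.*

The error is $o(A^m)$ whenever $h=o(A)$. For $m=1$ it is $O(\sqrt{A\log A})$ for mean lifetimes up to $\exp\sqrt{A\log A}$.

### C. Performance analysis: limits of one message

Consider the star with center $0$ and leaves $1,2,3$. Its shared streams are $01,02,03$. Fix densities satisfying Assumption 1 and

$$
q_1(01)\ge q_0(0)+q_0(02)+q_0(03), \tag{6}
$$

for example suitable Gaussian mean shifts. Let all four priors be geometric with parameter $\rho=A^{-p}$, for a fixed $p\ge1$.

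**Theorem 5** (Sharpness). *For a one-message procedure on this star with alarms $\tau_i\in\mathcal C_i(\alpha)$, put*

$$
\mathcal X=\max_i\,[D_{i,1}(\tau_i)-D^*_{i,1}].
$$

*There are $c,\alpha_0>0$, depending only on the densities and $p$, such that for $\alpha\le\alpha_0$:*

*(a) $\mathcal X\ge c\sqrt{A\log A}$, whatever the range;*

*(b) $\mathcal X\ge cA$ if the range is one.*

Here $h=p\log A$. By Theorems 4 and 5, the least excess delay achievable on this network with one message per subsystem has exact order $\sqrt{A\log A}$.

## V. EXAMPLES

**Two subsystems.** Take the model of [1] with geometric priors, and put $\kappa=\min\{q_1(Z),q_0(Y)\}$. In (5), step $t$ contributes at least $q_1(X)+\kappa\mathbb I(t<\lambda_2)$. Equality holds at all steps for a chain that admits subsystem 2 either at $\lambda_1$ or at $\lambda_1\vee\lambda_2$. Hence

$$
T_1-\lambda_1=\max\Big\{\frac{A}{q_1(X)+\kappa+d_1},\ \frac{A-\kappa(\lambda_2-\lambda_1)^+}{q_1(X)+d_1}\Big\}+O\big(1+d_1(\lambda_1-1)\big).
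$$

The remainder has bounded moments. For fixed priors we recover the delay $A/(q_1(X)+d_1)$ of [2].

If instead $(\rho_1+\rho_2)A\to0$ and $h=o(A)$, then $|\lambda_2-\lambda_1|/A\to\infty$ in probability, and

$$
D_{1,m}(\bar\nu_1)\sim D^*_{1,m}\sim\mathbb P(\lambda_1\le\lambda_2)\Big[\frac{A}{q_1(X)+\kappa}\Big]^m+\mathbb P(\lambda_1>\lambda_2)\Big[\frac{A}{q_1(X)}\Big]^m .
$$

Suppose $\mathbb P(\lambda_1\le\lambda_2)$ stays bounded away from zero. In this regime the bound (1) is then attainable exactly when $q_1(Z)\le q_0(Y)$. STEW is first-order optimal in either case, with no symmetry assumption.

**Graphs with equal information.** Suppose every shared stream has two members and all information numbers equal $q$. Suppose $i$ fails while $b$ of its neighbors work, and these keep working until time $n$.

Admitting a working neighbor to the chain saves $q$ per step on its stream shared with $i$, but costs at least $q$ on its private stream. Admitting a failed neighbor costs nothing. Therefore

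$$
I_i(n)=(b+1)q(n-\lambda_i+1).
$$

STEW thus gathers information at $b+1$ times the rate available to any localized rule.

## VI. DISCUSSION

One bit per subsystem gives centralized first-order performance in any network. The bit must be used differently than in STIE. STEW sends it early, and its absence certifies data that the receiver never sees.

Our analysis assumes known densities, independent failure times and the regularity in Assumption 2. It gives no first-order conclusion when $h$ is comparable to $A$, and we do not claim that the term $h$ in Theorem 4 is necessary. The constants have not been optimized, so the guarantee says little at moderate $\alpha$. Dependent failure times, as in cascades, are a natural next problem.

## VII. PROOFS

### A. Preliminaries

For a fixed chain, the times at which a given stream contributes to (3) form an interval. This remains true after restriction to $t<s$, for any $s$.

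All terms of $I_i$ are nonnegative, and the private stream always contributes. Hence

$$
I_i(n+1)\ge I_i(n)+q,\qquad 0\le T_i-\lambda_i\le A/q . \tag{7}
$$

Under $\mathbb P_\lambda$, let $U$ be a sum of at most $n$ terms $\pm r_t(e)$ with distinct indices $(t,e)$. Bernstein's inequality [13, Section 2.8] gives

$$
\mathbb P_\lambda(|U-\mathbb E_\lambda U|>x)\le2\exp\{-c\min(x^2/n,x)\}. \tag{8}
$$

Finally, put $H=e^hA^2$ and

$$
\mathcal G_0=\{\lambda_i\le H,\ \tilde\nu_i\le\lambda_i+L\}.
$$

Markov's inequality and Lemma 1(b) give $\mathbb P(\mathcal G_0^c)\le CA^{-2}$. On $\mathcal G_0$,

$$
\beta_i(n)+G_i(n)\le A+C(h+\log A)\qquad\text{for } n\le\lambda_i+L. \tag{9}
$$

### B. Proof of Theorem 1

Apply Lemma 2 with $\mathcal K=\{e:i\in e\}$. The constant chain $S_t=\partial i$ removes every shared stream in $\mathcal K$, so $T_i^{\mathcal K}=\tilde T_i$. ∎

### C. Proof of Proposition 1

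Fix $\epsilon>0$. Put $n_1=\lceil(1+\epsilon)A/(q_1(X)+q_1(Z)+d_1)\rceil$, and define $n_2$ symmetrically. Keeping only the term $k=1$ in (2), the law of large numbers gives $\mathbb P_{(1,1)}(\nu_i\le n_i)\to1$ for $i=1,2$.

For each $\alpha$, one of $\{\nu_1\le\nu_2\}$ and $\{\nu_2\le\nu_1\}$ has $\mathbb P_{(1,1)}$-probability at least $1/2$. Say it is the first. For small $\alpha$, the event

$$
E=\{\nu_1\le\nu_2,\ \nu_1\le n_1,\ R^1_{n_1}(X)\le(1+\epsilon)n_1q_1(X)\}
$$

then has $\mathbb P_{(1,1)}(E)\ge1/4$. It depends only on the data up to time $n_1$.

The laws $\mathbb P_{(1,1)}$ and $\mathbb P_{(\infty,1)}$ differ only in $X$. On $E\cap\{\lambda_2=1,\lambda_1>n_1\}$, subsystem 1 raises a false alarm. This event has probability

$$
\rho_2e^{-d_1n_1}\mathbb P_{(\infty,1)}(E)\ge\frac{\rho_2}{4}\exp\{-n_1[d_1+(1+\epsilon)q_1(X)]\}.
$$

Let $\alpha\to0$ and then $\epsilon\to0$. ∎

### D. Proof of Theorem 2

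We construct a centralized rule $\nu_i^c$ that meets the false alarm bound, and show that STEW never stops before it.

**The comparison rule.** For $1\vee(n-L)\le k\le n$ and $s\in\{k,\dots,n+1\}^{\mathcal O_i}$, put

$$
W^c(k,n,s)=\Phi_i\big(k,n;\ r_t(e),\ -r_t(e)\mathbb I(t<s_e)\big).
$$

Define

$$
\nu_i^c=\tilde\nu_i\wedge\min\{n:\ \max_{k,s}W^c(k,n,s)\ge\beta_i(n)\}.
$$

Fix $\lambda$ with $\lambda_i>n$, and evaluate the sum in $W^c$ at the true chain $S_t=\{j\in\partial i:\lambda_j\le t\}$. Every term $r_t(e)$ then comes from a pre-change sample, and every term $-r_t(e)$ from a post-change sample. The exponential of the sum is a product of independent variables of mean one. So $\mathbb E_\lambda\exp W^c(k,n,s)\le1$.

There are at most $(L+2)^{|\mathcal O_i|+1}$ pairs $(k,s)$. Markov's inequality and a union bound give

$$
\mathbb P_\lambda\big(\max_{k,s}W^c(k,n,s)\ge\beta_i(n)\big)\le\frac{\alpha e^{G_i(n)}}{2n(n+1)} .
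$$

The event $\{\lambda_i>n\}$ has probability $e^{-G_i(n)}$ and is independent of the other failure times. Summing over $n$, the conditional probability of a crossing before $\lambda_i$ is at most $\alpha/2$.

When $\tilde\nu_i$ stops, the private posterior probability of no failure is at most $\alpha/2$. Also, $(\tilde\nu_i,\lambda_i)$ is independent of the other failure times. Therefore $\mathbb P(\nu_i^c<\lambda_i\mid\lambda_j,\,j\ne i)\le\alpha$.

**Silence certifies the unseen data.** Let $\sigma_i<n\le\sigma_i+L$. Fix a chain on $[\sigma_i+1,n]$ and a stream $e\in\mathcal O_i$. The times in this period with $e\cap S_t\ne\emptyset$ and $t<\sigma_e$, if there are any, form an interval $[u,v]$.

Choose $j\in e\cap\partial i$. Since $v<\sigma_e$, rule (W2) with $l=i$ did not fire at $j$ at time $v$. Thus

$$
-R_v^u(e)\ge(v-u+1)q_0(e)-w' .
$$

Let $s_e$ be $\sigma_e$ truncated to $[\sigma_i+1,n+1]$. Summing over $e$ and minimizing over chains gives

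$$
W^c(\sigma_i+1,n,s)\ge W_i(n)-|\mathcal O_i|w' .
$$

By (4), $\bar\nu_i\ge\nu_i^c$ on every sample path. ∎

### E. Proof of Theorem 3

The lower bound on $D^*_{i,m}$ is Lemma 2 with $\mathcal K$ the set of all streams. For the upper bound we use $\nu_i^c$.

Let $F$ be the largest absolute centered sum over subintervals of $[\lambda_i,\lambda_i+L]$ and over streams that contain $i$ or lie in $\mathcal O_i$. There are at most $\Delta+\Delta^3$ such streams. Doob's inequality, applied conditionally on $\lambda$, gives $\mathbb EF\le C\sqrt A$.

For $\lambda_i\le n\le\lambda_i+L$, let $s_e$ be $\lambda_e$ truncated to $[\lambda_i,n+1]$. Each stream contributes on an interval, so

$$
W^c(\lambda_i,n,s)\ge I_i(n)-CF.
$$

By (7) and (9), on $\mathcal G_0$ the threshold is met at $n=T_i+\lceil C(F+h+\log A)\rceil$, provided $n\le\lambda_i+L$. If $n>\lambda_i+L$, the private rule has already stopped. In both cases $\nu_i^c\le n$. Hence

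$$
\mathbb E[(\nu_i^c-T_i)^+;\mathcal G_0]\le C(\sqrt A+h),
$$

and Lemma 1(c) completes the proof. ∎

### F. Proof of Theorem 4

The left inequality follows from Theorem 2. We prove the upper bounds in three steps.

**A typical event.** Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the following events.

1. For each $j$ within distance two of $i$, condition (W1) fails at all $n<\lambda_j$ with $n\le H+L$.
2. For each $l$ within distance three of $i$, we have $R^{\lambda_l}_{\lambda_l+g-1}(l)\ge w$. Consequently $\sigma_l\le\lambda_l+g-1$.
3. For each stream with a member within distance two of $i$, and each $l$ within distance four of $i$ with $\sigma_l<\infty$, all centered sums over subintervals of $(\sigma_l,\sigma_l+L]$ have absolute value at most $w$.

At most $C$ subsystems and streams are involved. Condition on $\lambda$. Ville's inequality for the likelihood ratio started at each time $k$ shows that item 1 fails with probability at most $C(H+L)e^{-w}$. Since $gq\ge2w$, inequality (8) shows that item 2 fails with probability at most $Ce^{-cw}$.

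For item 3, note that $\sigma_l$ is a stopping time. Samples after time $s$ are independent of $\{\sigma_l=s\}$. So (8) bounds the failure probability by

$$
CL^2\exp\{-c\min(w^2/L,w)\}.
$$

For $K$ large enough, these bounds give $\mathbb P(\mathcal G^c)\le CA^{-2}$. We now work on $\mathcal G$.

**Working subsystems stay silent.** Let $j$ be within distance two of $i$, and let $n\le\lambda_i+L$ with $n<\lambda_j$. By item 1, (W1) does not fire at $j$ at time $n$.

Consider a stream $e\ni j$ with $\sigma_e\ge n$. Item 2 gives $\lambda_l\ge n-g+1$ for all $l\in e$. So $e$ has produced at most $g$ post-change samples by time $n$. The mean of $r_t(e)+q_0(e)$ is zero before the change and at most $2/\theta$ after it. By item 3, every sum tested in (W2) is at most $w+2g/\theta=w'$. Thus (W2) does not fire either.

It follows that $\lambda_i\le\sigma_i\le\lambda_i+g-1$, and that

$$
\mathbb I(t<\sigma_e)\ge\mathbb I(t<\lambda_e)\qquad(e\in\mathcal O_i,\ t\le\lambda_i+L). \tag{10}
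$$

**The statistic tracks the information.** Let $\sigma_i<n\le\lambda_i+L$, and take a chain attaining $W_i(n)$. We modify its sum in three ways.

- Replacing $r_t(e)$ by $q_1(e)$ changes it by at most $\Delta w$, by item 3.
- Replacing $\sigma_e$ by $\lambda_e$ does not increase it, by (10).
- Extending the chain with $S_t=\emptyset$ for $\lambda_i\le t\le\sigma_i$ adds at most $g\Delta/\theta$.

The result is one of the sums minimized in $I_i(n)$. Therefore

$$
W_i(n)\ge I_i(n)-Cw .
$$

Put $n^*=T_i+\lceil C'w\rceil$, with $C'$ large enough that $n^*>\sigma_i$. If $n^*\le\lambda_i+L$, then (7) gives

$$
W_i(n^*)+G_i(n^*)\ge A+(qC'-C)w .
$$

By (9) and $w'\le Cw$, this meets the threshold in (4) when $C'$ is large. If $n^*>\lambda_i+L$, then $\tilde\nu_i<n^*$.

So $\bar\nu_i\le T_i+Cw$ on $\mathcal G$, which is the second assertion. Lemma 1(c) gives the moment bound. ∎

### G. Proof of Theorem 5

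Constants here may depend on the densities and on $p$. We may assume $\mathcal X<\infty$. Since $h=p\log A$, Lemma 2 gives

$$
\mathbb E(T_i-\tau_i\vee\lambda_i)^+\le C\sqrt A. \tag{11}
$$

We also have

$$
D_{i,1}(\tau_i)\ge\mathbb E(T_i-\lambda_i)+\mathbb E(\tau_i-T_i)^+-\mathbb E(T_i-\tau_i\vee\lambda_i)^+ .
$$

Together with (11) and Theorem 3, this yields

$$
\mathbb E(\tau_i-T_i)^+\le\mathcal X+C\sqrt A. \tag{12}
$$

**Two scenarios.** Put $M=\lceil1/\rho\rceil+L$ and $B_b=((2b-2)M,(2b-1)M]$. Define

$$
\begin{aligned}
\Omega_1&=\{\lambda_1\in B_2,\ \lambda_2\in B_3,\ \lambda_3\in B_4,\ \lambda_0>8M\},\\
\Omega_2&=\{\lambda_1\in B_2,\ \lambda_2\in B_1,\ \lambda_3\in B_4,\ \lambda_0>8M\}.
\end{aligned}
$$

Since $1\le\rho M\le C$, both events have probability at least $c$, and $G_j(n)\le C$ for $n\le8M$. On each event the failures are more than $L$ apart. Put

$$
\gamma_1=q_1(1)+q_0(0)+q_0(02)+q_0(03),\quad\gamma_2=\gamma_1-q_0(02),\quad\kappa=\min\{q_1(03),q_0(0)\}.
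$$

By (5) and (6), on $\Omega_b$ for $b=1,2$,

$$
T_1-\lambda_1=\frac A{\gamma_b}+O(1),\qquad T_3-\lambda_3=\frac{A}{q_1(3)+\kappa}+O(1). \tag{13}
$$

**The center must save its message.** Let $\sigma_0$ be the time of the center's message. Put $t_3=\lfloor A/(q_1(3)+\kappa/2)\rfloor$. For $\lambda\in\Omega_b$, consider

$$
E_\lambda=\{\sigma_0\le6M,\ \tau_3<\lambda_3+t_3\}.
$$

This event does not depend on the center's private stream after time $6M$, because on it the center has no message left.

Let $\lambda'$ be $\lambda$ with $\lambda_0$ and $\lambda_3$ exchanged. The exchange is injective and preserves prior probability. Under $\mathbb P_{\lambda'}$, the event $E_\lambda$ is a false alarm of leaf 3.

The laws $\mathbb P_\lambda$ and $\mathbb P_{\lambda'}$ differ only in the private streams $0$ and $3$, from time $\lambda_3>6M$ onward. The log-likelihood ratio of the data that determine $E_\lambda$ is therefore $R^{\lambda_3}_{\lambda_3+t_3-1}(3)$. By (8),

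$$
\mathbb P_\lambda(E_\lambda)\le2e^{-cA}+e^{t_3(q_1(3)+\kappa/4)}\,\mathbb P_{\lambda'}(E_\lambda).
$$

The exponent in the second term is at most $(1-c)A$. Summing against the prior and using the false alarm constraint gives

$$
\mathbb P(\Omega_b,\ \sigma_0\le6M,\ \tau_3<\lambda_3+t_3)\le Ce^{-cA}.
$$

By (13), $\lambda_3+t_3\ge T_3+cA$ on $\Omega_b$. Markov's inequality and (12) now give

$$
\varepsilon:=\max_b\mathbb P(\sigma_0\le6M\mid\Omega_b)\le C(\mathcal X+\sqrt A)/A. \tag{14}
$$

Let $\tau_1^\circ$ be the alarm time of leaf 1 when the procedure runs on the same data with the center's message suppressed. It does not depend on the center's private stream. On $\{\sigma_0>6M\}$, the events $\{\tau_1\le n\}$ and $\{\tau_1^\circ\le n\}$ agree for every $n\le6M$.

**(a)** Put $\phi=\sqrt{A\log A}$. We may assume $\mathcal X\le\phi$, so (14) gives $\varepsilon\le A^{-1/3}$ for small $\alpha$.

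Fix a small $\delta>0$. Put $t_1=\lfloor(A+\delta\phi)/\gamma_1\rfloor$ and $n=\lambda_1+t_1-1$. For $\lambda\in\Omega_1$, now let $\lambda'$ exchange $\lambda_0$ and $\lambda_1$. Up to time $n\le4M$, the log-likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P_{\lambda'}$ is $U+U_0$, where

$$
U=R_n^{\lambda_1}(1)-R_n^{\lambda_1}(02)-R_n^{\lambda_1}(03),\qquad U_0=-R_n^{\lambda_1}(0).
$$

Its mean is $t_1\gamma_1\le A+\delta\phi$. Under $\mathbb P_{\lambda'}$, stopping by time $n$ is a false alarm of leaf 1. Changing measure and summing against the prior gives

$$
\mathbb P(\Omega_1,\ \tau_1\le n,\ U+U_0\le A-\delta\phi)\le e^{A-\delta\phi}\alpha=e^{-\delta\phi}. \tag{15}
$$

Define

$$
E_1=\{\tau_1^\circ\le n,\ U-\mathbb E_\lambda U\le\delta\phi\},\qquad E_0=\{U_0-\mathbb E_\lambda U_0\le-3\delta\phi\}.
$$

These events are independent under $\mathbb P_\lambda$.

We use Cramér's moderate deviation theorem [12, Chapter VIII]. Consider a sum of $t$ i.i.d. nondegenerate variables with a finite moment generating function near zero. The probability that it falls $x$ standard deviations below its mean is asymptotic to the standard normal tail at $x$, provided $0\le x=o(t^{1/6})$.

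The summands of $U_0$ are nondegenerate, because a constant log-likelihood ratio would force $q_0(0)=0$. Here $x\le C\delta\sqrt{\log A}$. For a small fixed $\delta$, we get $\mathbb P_\lambda(E_0)\ge A^{-1/6}$ for all $\lambda\in\Omega_1$.

On $E_1\cap E_0\cap\{\sigma_0>6M\}$ we have $\tau_1\le n$ and $U+U_0\le A-\delta\phi$. By (15),

$$
A^{-1/6}\,\mathbb P(E_1\mid\Omega_1)\le\varepsilon+Ce^{-\delta\phi}.
$$

So $\mathbb P(E_1\mid\Omega_1)\le CA^{-1/6}$. Chebyshev's inequality for $U$ then gives

$$
\mathbb P(\tau_1\le n\mid\Omega_1)\le CA^{-1/6}+\frac{C}{\delta^2\log A}+\varepsilon\le\frac12
$$

for small $\alpha$. By (13), $n\ge T_1+c\phi$ on $\Omega_1$. Hence $\mathbb E(\tau_1-T_1)^+\ge c\phi$, and (12) proves (a).

**(b)** With range one, leaf 1 hears only the center. So $\tau_1^\circ$ depends only on the seed and on the streams $1$ and $01$. The joint law of these variables and $\lambda_1$ is the same given $\Omega_1$ as given $\Omega_2$.

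For $n=\lambda_1+\lfloor2A/(\gamma_1+\gamma_2)\rfloor$, it follows that

$$
\mathbb P(\tau_1\le n\mid\Omega_1)\le\mathbb P(\tau_1\le n\mid\Omega_2)+2\varepsilon .
$$

On $\Omega_2$ we have $T_1\ge n+cA$, so (11) gives $\mathbb P(\tau_1\le n\mid\Omega_2)\le C/\sqrt A$. On $\Omega_1$ we have $T_1\le n-cA$, so (12) gives $\mathbb P(\tau_1>n\mid\Omega_1)\le C(\mathcal X+\sqrt A)/A$.

Combining these bounds with (14) yields $1\le C(\mathcal X+\sqrt A)/A$, which proves (b). ∎

## APPENDIX

### A. Lemma 1

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) For $x\ge0$, $\ \mathbb P(\pi_j(\lambda_j)<e^{-h-x})\le2e^{-x/2}$.*

*(b) For integers $t\ge L$, $\ \mathbb P(\tilde\nu_i>\lambda_i+t)\le Ce^{-ct}$.*

*(c) Let $\nu\in\mathcal C_i(\alpha)$ satisfy $\nu\le\tilde\nu_i$. Let $\mathcal G\subseteq\{\tilde\nu_i\le\lambda_i+L\}$ satisfy $\mathbb P(\mathcal G^c)\le CA^{-2}$. Then*

$$
D_{i,m}(\nu)\le\mathbb E(T_i-\lambda_i)^m+C_mA^{m-1}\big(1+\mathbb E[(\nu-T_i)^+;\mathcal G]\big).
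$$

*Proof.* (a) By Markov's inequality, $\mathbb P(\lambda_j>e^{h+x/2})\le e^{-x/2}$. The integers $k\le e^{h+x/2}$ with $\pi_j(k)<e^{-h-x}$ have total mass at most $e^{-x/2}$.

(b) By (a) and (8), with probability at least $1-Ce^{-ct}$ we have both $\log\pi_i(\lambda_i)\ge-h-qt/4$ and $R^{\lambda_i}_{\lambda_i+t}(i)\ge3qt/4$. The private log-odds at time $\lambda_i+t$ are then at least $qt/2-h\ge3A\ge\log(2/\alpha)$.

(c) On $\mathcal G$,

$$
((\nu-\lambda_i)^+)^m\le(T_i-\lambda_i)^m+mL^{m-1}(\nu-T_i)^+ .
$$

By (b), $\mathbb E((\nu-\lambda_i)^+)^{2m}\le C_mA^{2m}$. The Cauchy–Schwarz inequality bounds the contribution of $\mathcal G^c$ by $C_mA^{m-1}$. Dividing by $\mathbb P(\nu\ge\lambda_i)\ge1-\alpha$ adds at most $C_m\alpha A^m\le C_mA^{m-1}$. ∎

### B. Lemma 2

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal K$ be a set of streams that includes $\{i\}$. Define $I_i^{\mathcal K}$ and $T_i^{\mathcal K}$ as in (5), keeping only the terms with $e\in\mathcal K$. If $\tau\in\mathcal C_i(\alpha)$ uses only the streams in $\mathcal K$, then*

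$$
\mathbb E(T_i^{\mathcal K}-\tau\vee\lambda_i)^+\le C(\sqrt A+h),
$$

$$
D_{i,m}(\tau)\ge\mathbb E(T_i^{\mathcal K}-\lambda_i)^m-C_mA^{m-1}(\sqrt A+h).
$$

*Proof.* Write $I$ and $T$ for $I_i^{\mathcal K}$ and $T_i^{\mathcal K}$. They satisfy (7). For $x\ge0$, put

$$
y=\Delta^2(2h+x)+2x,\qquad n=\lfloor T-1-y/q\rfloor .
$$

Fix $\lambda$ such that $n\ge\lambda_i$ and $\pi_j(\lambda_j)\ge e^{-h-x}$ for all $j\in\partial i$. By (7) and the definition of $T$,

$$
I(n)+G_i(n)\le A-y. \tag{16}
$$

Take a chain attaining $I(n)$. Let $\mu_j\ge\lambda_i$ be the time at which $j$ enters it, with $\mu_j=\infty$ if it never does. Define $\lambda'_i=\infty$, put $\lambda'_j=\lambda_j\wedge\mu_j$ for $j\in\partial i$, and put $\lambda'_j=\lambda_j$ for all other $j$.

Suppose a sample $X_t(e)$ with $t\le n$ has different laws under $\mathbb P_\lambda$ and $\mathbb P_{\lambda'}$. Then $t\ge\lambda_i$, and one of two cases holds:

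- $i\in e$, $e\cap S_t=\emptyset$, and the sample is post-change under $\mathbb P_\lambda$;
- $e\in\mathcal O_i$, $e\cap S_t\ne\emptyset$, and $t<\lambda_e$.

So the log-likelihood ratio of the streams in $\mathcal K$ up to time $n$ has at most $CA$ terms and $\mathbb P_\lambda$-mean at most $I(n)$. By (8),

$$
\mathbb P_\lambda(\tau\le n)\le2e^{-c\min(x^2/A,x)}+e^{I(n)+x}\,\mathbb P_{\lambda'}(\tau\le n). \tag{17}
$$

Let $a(\lambda)$ be the conditional false alarm probability of $\tau$ given the failure times outside $\partial i\cup\{i\}$. Then $\mathbb Ea(\lambda)\le\alpha$. A false alarm occurs if $i$ survives past $n$, each neighbor $j$ fails at $\lambda'_j$, and $\tau\le n$. Hence, using Assumption 2 and $|\partial i|\le\Delta^2$,

$$
a(\lambda)\ge e^{-G_i(n)}\prod_{j\in\partial i}\pi_j(\lambda'_j)\ \mathbb P_{\lambda'}(\tau\le n)\ge e^{-G_i(n)-\Delta^2(2h+x)}\,\mathbb P_{\lambda'}(\tau\le n).
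$$

With (16), the last term of (17) is at most $e^{-x}a(\lambda)/\alpha$. Average over $\lambda$, using Lemma 1(a) for the values excluded by the condition on $\pi_j(\lambda_j)$. This gives

$$
\mathbb P\big(T-\tau\vee\lambda_i\ge1+y/q\big)\le Ce^{-c\min(x^2/A,x)} .
$$

Integrating in $x$ proves the first assertion. The second follows from $D_{i,m}(\tau)\ge\mathbb E((\tau-\lambda_i)^+)^m$ and

$$
((\tau-\lambda_i)^+)^m\ge(T-\lambda_i)^m-m(A/q)^{m-1}(T-\tau\vee\lambda_i)^+ .\qquad∎
$$
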